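# Soft-Thresholding and Rank Truncation: Duality and Sharp Comparison of Two Omnibus Tests for Combining $p$-Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The soft-thresholding omnibus test oTFisher and the adaptive rank truncated product test (ARTP) are treated as competing ways of combining $n$ independent $p$-values. This paper asks how different they can be when the first searches over all thresholds and the second over all ranks. By Legendre duality, oTFisher is itself a rank truncation test with shifted critical values. For every $n$ and every data set, the two minimum-$p$ statistics satisfy $W_r\le W_o\le 12W_r\{1+\log(1/W_r)\}^{1/4}$, and the exponent $1/4$ is sharp. Power is compared for exactly calibrated tests of a fixed level. Uniformly over all signals observed in Gaussian noise of fixed variance, the tests reach the same decision with probability tending to one. The remaining difference is asymmetric. oTFisher can gain at most $O((\log n)^{-1/3})$ in power over ARTP. For one-sided $p$-values and unit noise variance, the largest gain of ARTP has exact order $(\log\log n)^{-1/2}$, and a sparse Gaussian mixture attains this order.

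## 1. Introduction

Combining a group of $p$-values into one test is a basic step in meta-analysis and signal detection. When only some of the inputs carry signal, Fisher's product can be improved by discarding the large ones. The truncated product method (TPM) keeps the $p$-values below a threshold $\tau$ (Zaykin et al., 2002). The rank truncated product (RTP) keeps the $k$ smallest (Dudbridge and Koeleman, 2003). Choosing $k$ to minimize the resulting $p$-value gives ARTP (Yu et al., 2009), whose version over all ranks is the omnibus test recommended by Futschik et al. (2017).

Zhang et al. (2018) introduced the TFisher family and singled out its soft-thresholding member,
$$W_s=\sum_{i=1}^n\left(-2\log P_i+2\log\tau\right)_+ .$$
They concluded that soft-thresholding improves on both TPM and RTP. Their efficiency calculations concern constant thresholds, so they do not cover RTP. The evidence on rank truncation is numerical: with four-point tuning grids, the omnibus test oTFisher outperformed ARTP in all the settings reported.

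Other work leaves this comparison open. Fang et al. (2022) proved that soft- and hard-thresholding are both Bahadur optimal when the number of $p$-values is fixed and the study sizes grow. In simulations they found oTFisher comparable to a related adaptive Fisher test. Zhang et al. (2013) and Vsevolozhskaya et al. (2018) studied the null distributions of rank truncation methods. The closest theoretical result we know is the asymptotic linearization of trimmed means (Stigler, 1973). Under the null it relates one threshold $\tau$ to one rank $k\approx n\tau$. It does not address small ranks, small tail probabilities, adaptation, or uniformity over alternatives.

The question here is whether adaptive soft-thresholding can detect anything that adaptive rank truncation misses. We answer it for the tests that use all thresholds and all ranks.

First, the two statistics differ by at most the fourth root of a logarithm, whatever the data and however large $n$ is. Secondly, under Gaussian noise the two tests agree asymptotically, with no assumption on the number, sizes, signs or dependence of the signals. Thirdly, for one-sided $p$-values and unit noise variance, we find the exact order of the largest difference in power. At that order only ARTP can be ahead.

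The starting point is the variational formula for a sum of largest terms, familiar from conditional value-at-risk (Rockafellar and Uryasev, 2000; Ogryczak and Tamir, 2003). It yields an inequality between tail probabilities in one direction. Most of the work lies in reversing that inequality sharply and in carrying the comparison over to power.

Section 2 defines the tests and hypotheses. Section 3 gives the results for finite $n$, and Section 4 compares power. Section 5 discusses the scope of the results. All proofs are in the Supplementary Materials.

## 2. Omnibus Tests and Hypotheses

### 2.1 oTFisher and ARTP

For input $p$-values $P_i\in(0,1]$, let $X_i=-\log P_i$, ordered as $X_{(1)}\ge\dots\ge X_{(n)}$. Define
$$S_t=\sum_{i=1}^n(X_i-t)_+\quad(t\ge0),\qquad R_k=\sum_{i=1}^kX_{(i)}\quad(1\le k\le n).$$
Thus $2S_t$ is the soft-thresholding statistic at $\tau=e^{-t}$, and $e^{-R_k}$ is the rank truncated product. Write $P_0$ for probability under the null, and put
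$$G_t(w)=P_0(S_t\ge w),\qquad \pi_k(x)=P_0(R_k\ge x),\qquad m_k=E_0R_k .$$
The oTFisher and ARTP statistics are
$$W_o=\inf_{t\ge0}G_t(S_t),\qquad W_r=\min_{1\le k\le n}\pi_k(R_k).\tag{1}$$
Each test rejects for small values, and its critical value is chosen to give size exactly $\alpha\in(0,1)$. We denote the rejection indicators by $\phi_o$ and $\phi_r$.

### 2.2 Hypotheses

The null hypothesis $H_0$ is that the $P_i$ are i.i.d. Uniform$[0,1]$. Section 3 needs no alternative model.

In Section 4 the $p$-values come from input statistics $Z_i$. They are either all one-sided, $P_i=\bar\Phi(Z_i)$, or all two-sided, $P_i=2\bar\Phi(|Z_i|)$. The general alternative is
$$Z=M+\sigma\xi,\qquad \xi\sim N(0,I_n),\tag{2}$$
where $\sigma>0$ is fixed and $M$ is an arbitrary random vector independent of $\xi$. This includes $N(\mu,\Sigma)$ for every mean vector $\mu$ and every $\Sigma\succeq\sigma^2I_n$. It also includes the usual signal detection model
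$$Z_i\overset{\rm i.i.d.}{\sim}(1-\epsilon)N(0,1)+\epsilon N(\mu,1).\tag{3}$$
The critical values are always those computed under $H_0$.

## 3. Comparison Under Finite $n$

### 3.1 Duality

Define
$$\tilde\pi_k(x)=\inf_{t\ge0}G_t(x-kt).$$
Lemma 1 shows that searching over a continuum of thresholds amounts to searching over ranks.

**Lemma 1.** *For all data,*
$$R_k=\min_{t\ge0}(kt+S_t),\qquad S_t=\max_{1\le k\le n}(R_k-kt)_+,\tag{4}$$
*and the minimum is attained at $t=X_{(k)}$. Consequently $W_o=\min_k\tilde\pi_k(R_k)$. Each $\tilde\pi_k$ is continuous and strictly decreasing on $[0,\infty)$. Moreover $\tilde\pi_k\ge\pi_k$, with equality for $k=1$ and $k=n$.*

For a sequence $y=(y_k)$, let $\mathcal A(y)=\{R_k\ge y_k\text{ for some }k\}$. Write the critical values of $W_r$ and $W_o$ as $e^{-L_r}$ and $e^{-L_o}$. The two rejection regions then have the same form:
$$\{\phi_r=1\}=\mathcal A(a),\qquad\{\phi_o=1\}=\mathcal A(b),\tag{5}$$
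where $\pi_k(a_k)=e^{-L_r}$ and $\tilde\pi_k(b_k)=e^{-L_o}$.

### 3.2 Comparison at a Given Rank

The whole difference between the tests lies in the gap between $\pi_k$ and $\tilde\pi_k$. Theorem 1 bounds this gap without any dependence on $n$.

**Theorem 1.** *Let $2\le k\le n-1$, $x>0$ and $L=-\log\pi_k(x)$.*

*(a) If $E$ is an independent standard exponential variable, then $\tilde\pi_k(x)\le P_0(R_k+E\ge x)$.*

*(b) $\tilde\pi_k\big(x+1+\log(4+4L/k)\big)\le\pi_k(x)$.*

*(c) $\tilde\pi_k(x)\le\pi_k(x)\min\{8k,\ 128(1+L/k)\}^{1/2}$.*

*(d) There is an absolute constant $c_*\in(0,1)$ such that $\tilde\pi_k(x+c_*)\ge\pi_k(x)$ whenever $100\le k\le n/2$ and $x\ge m_k$.*

By (a), replacing $\pi_k$ with $\tilde\pi_k$ costs no more than putting one extra uniform factor into the null product. By (b), the quantiles differ by a bounded amount once $k\ge L$, although $R_k$ has null standard deviation at least $\sqrt k$. By (d), this difference does not vanish.

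### 3.3 Comparison of the Omnibus Statistics

**Theorem 2.** *For every $n$ and all $P_1,\dots,P_n\in(0,1]$,*
$$W_r\le W_o\le12\,W_r\{1+\log(1/W_r)\}^{1/4}.\tag{6}$$
*The exponent is sharp: there are $c>0$ and data sets, with $n\to\infty$ and $W_r\to0$, for which $W_o\ge c\,W_r\{\log(1/W_r)\}^{1/4}$.*

**Corollary 1.** *The exact $p$-values $p_o$ and $p_r$ of the two omnibus tests always satisfy $|\log(p_o/p_r)|\le\frac12\log(8n^3)$. Hence, under any alternative, if one test has a Bahadur exact slope as $n\to\infty$, the other has the same slope.*

**Remark 1.** Hard-thresholding admits no bound like (6). If every $P_i=1/e$, then $R_k=k\le m_k$, so $W_o\ge W_r\ge1/e$ (see Section 6.1). However, $\sum_iX_iI(X_i\ge1)=n$, while its null mean is $2n/e$. The TPM $p$-value at $\tau=1/e$ is therefore exponentially small in $n$.

## 4. Statistical Power Comparison for Signal Detection

Equal Bahadur slopes do not imply equal power at a fixed level, because an alternative could put much of its mass between the two rejection boundaries. Theorem 3 shows that Gaussian noise prevents this.

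**Theorem 3.** *Fix $\alpha\in(0,1)$ and $\sigma>0$. There is $C=C(\alpha,\sigma)$ such that, for all $n\ge16$, every alternative (2), and one-sided or two-sided $p$-values,*
$$P(\phi_o=1,\phi_r=0)\le\frac{C}{(\log n)^{1/3}},\qquad P(\phi_r=1,\phi_o=0)\le\frac{C}{\sqrt{\log\log n}}.$$

The two tests therefore have the same detection boundary in every submodel of (2). They also have the same limiting power on that boundary whenever either limit exists.

The second bound is much larger than the first. Theorem 4 shows that it is attained in the model (3), for which soft-thresholding was designed.

**Theorem 4.** *Fix $\alpha\in(0,1)$ and consider (3) with one-sided $p$-values and $\epsilon=n^{-15/16}$. There are $c=c(\alpha)>0$ and $\mu_n\sim\frac34\sqrt{2\log n}$ such that, for all large $n$,*
$$P(\phi_r=1)-P(\phi_o=1)\ge\frac{c}{\sqrt{\log\log n}}.$$

For one-sided $p$-values and $\sigma=1$, taking suprema over all alternatives (2) gives
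$$\sup E(\phi_r-\phi_o)\asymp(\log\log n)^{-1/2},\qquad \sup E(\phi_o-\phi_r)=O\big((\log n)^{-1/3}\big).$$

The proofs explain the asymmetry. Under $H_0$, small ranks account for a negligible share of the rejections, so the two statistics have nearly equal critical values. At ranks of order $\log\log n$, however, oTFisher requires $R_k$ to be larger by a constant. Those ranks decide the outcome for the mixture in Theorem 4, which lies to first order on the detection boundary of Ingster (1997) and Donoho and Jin (2004).

## 5. Discussion

Adaptive soft-thresholding and adaptive rank truncation are dual descriptions of nearly the same test. With all tuning values allowed, any nonvanishing power advantage that oTFisher has over a third method under (2) is shared by ARTP. The substantive distinction is between these two methods and hard-thresholding.

The results concern the statistics (1) with exact calibration. They do not cover the two-parameter TFisher search with $\tau_1\ne\tau_2$. Nor do they cover coarse tuning grids, so they do not contradict the numerical comparisons of Zhang et al. (2018). They do show that the dominance observed there fails for the full omnibus tests when $n$ is large.

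Theorems 1 and 2 hold for finite $n$. The constants in Theorems 3 and 4 are not explicit, and these theorems give no ranking at moderate $n$. We do not claim that the exponent $1/3$ is optimal.

## 6. Supplementary Materials

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Sections 6.1 and 6.2, and may depend on $\alpha$ and $\sigma$ in Section 6.3.

### 6.1 Facts About the Null Distribution

Under $H_0$, the representation of Rényi (1953) gives i.i.d. standard exponentials $E_i$ with
$$X_{(k)}=\sum_{i=k}^nE_i/i,\qquad R_k=\sum_{i=1}^n\min(1,k/i)E_i=\Gamma_k+kX_{(k+1)}.\tag{7}$$
Here $\Gamma_k=E_1+\dots+E_k$ is independent of $X_{(k+1)}$, and $X_{(n+1)}=0$. Summing the weights gives
$$\log(n/k)+0.3\le m_k/k\le\log(n/k)+1.\tag{8}$$

Let $g_j$ and $\bar\Gamma_j$ be the density and survival function of $\Gamma_j$, with $\bar\Gamma_0=0$. Then $g_j=\bar\Gamma_j-\bar\Gamma_{j-1}$. Also $\bar\Gamma_j(w)=P(\mathrm{Poisson}(w)<j)$ is log-concave in $j$.

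For $k\ge2$ put $r(w)=\bar\Gamma_{k-1}(w)/\bar\Gamma_k(w)$. Then
$$r(0)=1,\qquad 0\le(1/r)'=1-\frac{\bar\Gamma_k\bar\Gamma_{k-2}}{\bar\Gamma_{k-1}^2}\le\frac1{k-1}.\tag{9}$$
The last inequality is trivial for $k=2$. For $k\ge3$ it is the Cauchy–Schwarz inequality for the integrals $\int_w^\infty u^je^{-u}du$.

The density $f_k$ of $R_k$ is a convolution of log-concave densities. Hence $\pi_k$ is log-concave, and for $x>0$ and all real $y$,
$$\pi_k(y)\le\pi_k(x)e^{-\theta(y-x)},\qquad\theta=f_k(x)/\pi_k(x)\in(0,1].\tag{10}$$
Also $f_k\le\max g_k\le k^{-1/2}$. A log-concave variable is at least its mean with probability at least $1/e$ (Grünbaum, 1960), so $\pi_k(m_k)\ge1/e$.

Define $Q_k(L)$ by $\pi_k(Q_k(L))=e^{-L}$. This function is increasing and concave. Its derivative is $1/\theta$, evaluated at $x=Q_k(L)$.

**Lemma 2.** *There are absolute constants $L_0$ and $c_0>0$ such that, for all $k\le n$ and $L\ge L_0$,*
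$$c_0(\sqrt{kL}+L)\le Q_k(L)-m_k\le2\sqrt{kL}+L,\qquad Q_k'(L)\asymp1+\sqrt{k/L}.$$

*Proof.* The weights in (7) are at most one, and their squares sum to at most $2k$. So $\log Ee^{s(R_k-m_k)}\le ks^2/(1-s)$ for $0<s<1$. The Chernoff bound gives the upper estimate, as in Laurent and Massart (2000).

For $u\ge1$, Stirling's formula gives
$$g_k(k+u)=g_k(k)(1+u/k)^{k-1}e^{-u}\ge ck^{-1/2}e^{-2\min(u,u^2/k)}.$$
For $y\ge\sqrt k$, integrate this over $[y,2y]$ and apply Grünbaum's inequality to $X_{(k+1)}$. The result is $\pi_k(m_k+y)\ge c\,e^{-8\min(y,y^2/k)}$. At $y=c_0(\sqrt{kL}+L)$ with $c_0=1/32$, the minimum is at most $2c_0L$. This proves the lower estimate for large $L$.

By concavity, for $D>1$,
$$\frac{Q_k(DL)-Q_k(L)}{DL}\le Q_k'(L)\le\frac{Q_k(L)-Q_k(1)}{L-1}.$$
Take $D=9/c_0^2$ and use $Q_k(1)\ge m_k$. ∎

### 6.2 Proofs for Section 3

#### Proof of Lemma 1

We have $R_k-kt=\sum_{i\le k}(X_{(i)}-t)\le S_t$, with equality when $X_{(k+1)}\le t\le X_{(k)}$. This gives (4) and $\tilde\pi_k\ge\pi_k$. Since $G_t$ is nonincreasing and equals one on $(-\infty,0]$, we get $G_t(S_t)=\min_kG_t(R_k-kt)$. Taking the infimum over $t$ gives the formula for $W_o$.

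Let $\beta_j(t)=\binom nje^{-jt}(1-e^{-t})^{n-j}$. By lack of memory,
$$P_0(S_t>w)=\sum_{j=1}^n\beta_j(t)\bar\Gamma_j(w).$$
This function is continuous on $[0,\infty)^2$ and strictly decreasing in each argument. It equals $G_t(w)$ for $w>0$. Therefore
$$\tilde\pi_k(x)=\min_{0\le u\le1}P_0\big(S_{ux/k}>(1-u)x\big),$$
which is continuous and strictly decreasing. Taking $u=1$ for $k=1$, and $u=0$ for $k=n$, gives the two equalities. ∎

Both statistics are thus continuous, with range $(0,1]$ and Lebesgue-null level sets. Their null distribution functions are continuous and strictly increasing on $[0,1]$, so $L_r$ and $L_o$ are well defined.

#### Proof of Theorem 1

For $0<s<x/k$ define
$$w(s)=x-ks,\quad\lambda(s)=\frac{n-k}{e^s-1},\quad v_j(s)=\beta_j(s)\bar\Gamma_j(w(s)),\quad p_j(s)=\beta_j(s)g_j(w(s)).$$
The density of $X_{(k+1)}$ is $(k+1)\beta_{k+1}=\lambda\beta_k$. By (7),
$$\pi_k(x)=\int_0^{x/k}\lambda v_k\,ds+P_0(X_{(k+1)}>x/k),\qquad f_k(x)=\int_0^{x/k}\lambda p_k\,ds.\tag{11}$$

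**A crossing identity.** Put $A=\sum_{j>k}(j-k)p_j$ and $B=\sum_{1\le j<k}(k-j)p_j$. Since $\beta_j'=(j+1)\beta_{j+1}-j\beta_j$, summation by parts gives
$$\Big(\sum_{j>k}v_j\Big)'=-\lambda v_k-A,\qquad\Big(\sum_{j\le k}v_j\Big)'=\lambda v_k+B.$$
The first sum equals $P_0(X_{(k+1)}>x/k)$ at $s=x/k$, and the second vanishes at $s=0$. Integrating and using (11), we obtain for $0\le t<x/k$
$$G_t(x-kt)=\pi_k(x)+\int_t^{x/k}A\,ds+\int_0^tB\,ds.\tag{12}$$
This is a Rice-type formula for the crossings of level $x$ by the convex path $s\mapsto ks+S_s$.

We will also use
$$\frac{p_{j+1}}{p_j}=\frac{n-j}{n-k}\cdot\frac{\lambda w}{j(j+1)},\qquad(\log p_k)'=\lambda-\frac{k(k-1)}w.\tag{13}$$
The product $\lambda w$ decreases from $\infty$ to $0$. Let $t_0$ be the point where it equals $K=k(k-1)$.

**Part (a).** For $s\ge t_0$ and $j\ge k$, (13) gives $j(j+1)p_{j+1}\le Kp_j$. Since $j(j-1)-K=(j-k)(j+k-1)$,
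$$kA\le\sum_{j>k}\{j(j-1)-K\}p_j\le K\sum_{j>k}(p_{j-1}-p_j)\le Kp_k.$$
For $s\le t_0$ and $j<k$, we have instead $j(j+1)p_{j+1}\ge Kp_j$. Hence
$$kB\le\sum_{j<k}\{K-j(j-1)\}p_j\le\sum_{j<k}\{j(j+1)p_{j+1}-j(j-1)p_j\}=Kp_k.$$
Taking $t=t_0$ in (12) yields
$$\tilde\pi_k(x)-\pi_k(x)\le\int_0^{x/k}k\beta_k(s)g_k(x-ks)\,ds.$$
Now $k\beta_k$ is the density of $X_{(k)}$, and $R_k=kX_{(k)}+\Gamma_{k-1}$ with independent terms. So the integral is the density of $R_k+E$ at $x$. That density equals $E_0[e^{-(x-R_k)};R_k<x]=P_0(R_k<x\le R_k+E)$.

**Part (b).** Let $\theta=f_k(x)/\pi_k(x)$ and $Y=kX_{(k+1)}$. By (7),
$$1-\theta=E_0\big[r((x-Y)_+)\mid R_k\ge x\big].$$
On the conditioning event, $(x-Y)_+\le\Gamma_k$. Since $Ee^{\Gamma_k/2}=2^k$, Jensen's inequality gives $E_0[\Gamma_k\mid R_k\ge x]\le2L+2k\log2$. By (9) and Jensen's inequality again,
$$\frac1{1-\theta}\le1+\frac{2L+2k\log2}{k-1}\le4+\frac{4L}k.$$
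By (a) and (10), $\tilde\pi_k(x+d)\le\pi_k(x)e^{-\theta d}/(1-\theta)$. At $d=1-\log(1-\theta)$ the right side is at most $\pi_k(x)$, because $-(1-\theta)\log(1-\theta)\le\theta$.

**Part (c).** If $x\le m_k$, the ratio $\tilde\pi_k/\pi_k$ is at most $e$, which suffices. Let $x>m_k$.

We have $v_k'/v_k=\lambda-kr(w)$. This is positive near $0$, and by (8) it is negative near $x/k$. Choose a zero $t$, and write $r_0=r(w(t))$ and $\tau=e^{-t}$. Then $\lambda(t)=kr_0\le k$, so $\tau\le k/n$.

Log-concavity in $j$ gives $\bar\Gamma_j/\bar\Gamma_k\le r_0^{k-j}$ at $w(t)$. Hence
$$\frac{v_j(t)}{v_k(t)}\le\frac{\binom nj}{\binom nk}\Big(\frac k{n-k}\Big)^{j-k}.$$
Summing over $j$,
$$\tilde\pi_k(x)\le\frac{v_k(t)}{\beta^*},\qquad\beta^*=\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\ge\frac1{\sqrt{8k(1-k/n)}}.\tag{14}$$
The last bound is Lemma 17.5.1 of Cover and Thomas (2006).

Suppose exactly $k$ observations exceed $t$ and $S_t\ge w(t)$. Then $R_k\ge x$. So $\pi_k(x)\ge v_k(t)$, which gives the factor $\sqrt{8k}$.

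For the second factor, let $0\le u\le(1-\tau)/2$, so that $u<t$. By (9), $r(w(t-u))\ge r_0(1-2u)$. Also
$$\lambda(t)\le\lambda(t-u)=\lambda(t)\frac{1-\tau}{e^{-u}-\tau}\le\lambda(t)\Big(1+\frac{2u}{1-\tau}\Big).$$
Therefore $(v_k'/v_k)(t-u)\le4\lambda(t)u/(1-\tau)$, and
$$v_k(t-u)\ge v_k(t)e^{-2\lambda(t)u^2/(1-\tau)}.$$
Put $h=\sqrt{\lambda(t)(1-\tau)}$. Then (11) gives $\pi_k(x)\ge v_k(t)\frac h2\int_0^he^{-y^2/2}dy$. The integral exceeds one when $h\ge2$, and for $h<2$ we can use $\pi_k(x)\ge v_k(t)$. In both cases $\pi_k(x)\ge v_k(t)h/2$. Since $h^2\ge kr_0(1-k/n)$, (14) gives
$$\tilde\pi_k(x)/\pi_k(x)\le\sqrt{32/r_0}.$$

Finally, $\beta_k(t)\le\beta^*$, so (14) also gives $e^{-L}\le\bar\Gamma_k(w(t))\le2^ke^{-w(t)/2}$. By (9), $1/r_0\le1+w(t)/(k-1)\le4+4L/k$.

**Part (d).** Put $\lambda_0=\lambda(t_0)$. At $s=\log(n/k)$ we have $\lambda=k$ and, by (8), $w\ge0.3k$. If $t_0$ lies to the left of this point, then $w(t_0)\ge0.3k$. Otherwise $\lambda_0\le k$ and $w(t_0)\ge k-1$. In both cases
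$$w(t_0)\ge0.3k,\qquad\lambda_0\le4k,\qquad t_0\ge\log(5/4),$$
where the last bound uses $n-k\ge k$.

For $|s-t_0|\le k^{-1/2}$, the derivatives of $\log\lambda$ and $\log w$ are therefore bounded, and $|\log(\lambda w/K)|\le Ck^{-1/2}$. On this interval, (13) gives $|(\log p_k)'|\le C\sqrt k$. It also gives $|\log(p_{j+1}/p_j)|\le Ck^{-1/2}$ for $|j-k|\le\sqrt k$. Thus $p_j(s)\ge cp_k(t_0)$ for these $s$ and $j$, and so $\min(A,B)\ge ckp_k(t_0)$. By (12),
$$\tilde\pi_k(x)-\pi_k(x)\ge c\sqrt k\,p_k(t_0).$$

Next we bound $f_k(x)$. By (13), $(\log p_k)'\ge\lambda-\lambda_0$ to the left of $t_0$, and the reverse inequality holds to the right. The first inequality gives $\int_0^{t_0}(\lambda-\lambda_0)p_k\le p_k(t_0)$. Since $(\log\lambda)'\le-1$, the two together give
$$p_k(t_0+u)\le p_k(t_0)e^{-\lambda_0(e^{-u}-1+u)}\le p_k(t_0)e^{-\lambda_0\min(u^2,|u|)/3}.$$
By (11),
$$f_k(x)\le p_k(t_0)+\lambda_0\int p_k\le C(1+\sqrt{\lambda_0})\,p_k(t_0).$$
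Hence, for an absolute $c'\in(0,1)$,
$$\tilde\pi_k(x)-\pi_k(x)\ge\frac{c\sqrt k}{1+\sqrt{\lambda_0}}f_k(x)\ge c'f_k(x).\tag{15}$$
Set $c_*=\log(1+c')$, and let $\theta$ be the hazard rate at $x+c_*$. Applying (15) and (10) at that point gives
$$\tilde\pi_k(x+c_*)\ge(1+c'\theta)\pi_k(x+c_*)\ge e^{\theta c_*}\pi_k(x+c_*)\ge\pi_k(x).\qquad∎$$

#### Proofs of Theorem 2 and Corollary 1

Lemma 1 gives $W_r\le W_o$. Let $k$ attain $W_r$, and put $L=\log(1/W_r)$ and $y=(W_o/W_r)^2$. If $k\in\{1,n\}$ or $R_k=0$, then $y=1$. Otherwise Theorem 1(c) gives $y\le8k$ and
$$y\le128+128L/k\le128+1024L/y.$$
So $y\le128+32\sqrt L\le144\sqrt{1+L}$, which proves (6).

For sharpness, take $k$ large and $n=2k$. Let $k$ of the $p$-values equal $e^{-k}$ and the rest equal one. Then $S_t=(k^2-kt)_+$, so $W_o=\tilde\pi_k(k^2)$. Since $\pi_j(x)\ge e^{-x}$ for all $j$, we also have $e^{-k^2}\le W_r\le\pi_k(k^2)$.

Apply (15) with $x=k^2$. At $s=k/2$ we have $\lambda w<K$, so $t_0<k/2$ and $\lambda_0<2$. By Lemma 2, $Q_k(k)\le5k<k^2$. Hence $\pi_k(k^2)\le e^{-k}$, and the derivative bound in Lemma 2 gives $f_k(k^2)\ge c\pi_k(k^2)$. Therefore
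$$W_o/W_r\ge c\sqrt k\ge c\{\log(1/W_r)\}^{1/4}.$$

For the corollary, each $\pi_k(R_k)$ is uniform under $H_0$, and $W_r\le W_o\le\pi_1(R_1)$. So both statistics satisfy $w\le P_0(W\le w)\le nw$ for $0<w\le1$. Combine this with $1\le W_o/W_r\le\sqrt{8n}$. ∎

### 6.3 Proofs for Section 4

We may assume that $n$ is large. Put
$$\ell=\log\log n,\qquad d_k=1+\log(4+8\ell/k),\qquad\delta_k=\sqrt k\,(\log n)^{-5/6}.$$
Lemmas 3 and 4 show that the boundaries $a$ and $b$ are close. Lemma 5 shows that no alternative puts much mass between them.

**Lemma 3.** *For $L_0\le L\le2\ell$ and $2\le K\le n$,*
$$P_0\big(R_k\ge Q_k(L)\text{ for some }k\le K\big)\le C\ell^2e^{-L}\log K+1/\log n.$$

*Proof.* By (7), $X_{(k)}-E_0X_{(k)}$ is a martingale as $k$ decreases. Also $\log Ee^{s(E_1-1)}\le s^2$ for $|s|\le1/2$. Doob's inequality with exponential parameters $\pm\sqrt m/2$ gives
$$P_0\Big(\max_{k\ge m}|X_{(k)}-E_0X_{(k)}|\ge y/\sqrt m\Big)\le4e^{-y/2}.\tag{16}$$
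Take $y=6\ell$ and let $m$ run over powers of two. Outside an event of probability at most $1/\log n$, we have $|X_{(k)}-E_0X_{(k)}|\le C\ell/\sqrt k$ for all $k$.

Divide $[1,K]$ into at most $C\ell^2\log K$ geometric blocks of ratio $1+\ell^{-2}$. In each nonempty block, let $k'$ minimize $Q_k(L)-m_k$. Off the exceptional event, $R_k-m_k$ varies by at most $C\sqrt{k'}/\ell$ over the block. An exceedance in the block then forces
$$R_{k'}\ge Q_{k'}(L)-C\sqrt{k'}/\ell.$$
By (10) and Lemma 2, this has probability at most $Ce^{-L}$. ∎

**Lemma 4.** *For large $n$, we have $\ell/2\le L_o\le L_r\le2\ell$, and for all $k$,*
$$a_k-\delta_k\le Q_k(L_o)\le b_k\le a_k+d_k.$$

*Proof.* Since $W_r\le W_o$, we have $L_o\le L_r$. Lemma 3 with $K=n$ gives $P_0(W_r\le e^{-2\ell})\to0$, so $L_r\le2\ell$. Lemma 1 and Theorem 1(b) now give
$$Q_k(L_o)\le b_k\le Q_k(L_o)+d_k\le a_k+d_k.\tag{17}$$

*A lower bound for $L_o$.* Let $D=\lceil(\log n)^3\rceil$. Consider the ranks $k=D^{2j}$, $j\ge1$, with $kD\le n$. Their number $J$ is of order $\log n/\ell$.

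In (7), split $R_k-m_k=V_k+V_k'$, where $V_k$ collects the centered terms with $k/D<i\le kD$. The $V_k$ are independent, and $\mathrm{Var}(V_k')\le2k/D$. So $P_0(|V_k'|>\sqrt k/\log n)\le2/\log n$. Using $f_k\le k^{-1/2}$,
$$P_0\Big(m_k+V_k\ge Q_k(0.9\ell)+\frac{\sqrt k}{\log n}\Big)\ge(\log n)^{-0.9}-\frac4{\log n}.$$
Since $J(\log n)^{-0.9}\to\infty$ and $J/\log n\to0$, it follows that $P_0(W_r\le e^{-0.9\ell})\to1$. Thus $L_r\ge0.9\ell$.

The right side of (6) is increasing in $W_r$, so
$$e^{-L_o}\le12e^{-L_r}(1+L_r)^{1/4}\le C\ell(\log n)^{-0.9}.$$
In particular $L_o\ge\ell/2$.

*Closeness of $L_o$ and $L_r$.* Define
$$F(s)=P_0\big(R_k<Q_k(L_o)+s\sqrt k\text{ for all }k\big).$$
Each $R_k$ is convex in $X$, and $X$ has a log-concave null density. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $F$ is log-concave. We evaluate it at three points.

- Let $s_1=4/\log n$. For $k>(\log n)^2$ we have $d_k\le s_1\sqrt k$. By (17) and Lemma 3 with $K=(\log n)^2$, $F(s_1)\ge1-\alpha-C\ell^4(\log n)^{-0.9}$.
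- Let $s_2=c(L_r-L_o)/\sqrt\ell$, with $c$ small. Lemma 2 gives $Q_k(L_o)+s_2\sqrt k\le a_k$, so $F(s_2)\le1-\alpha$.
- Let $s_3=C\ell$, with $C$ large. Lemma 2 gives $Q_k(L_o)+s_3\sqrt k\ge Q_k(2\ell)$, so $F(s_3)\ge1-\alpha/2$.

If $s_2>s_1$, then $s_1<s_2<s_3$, and concavity gives
$$s_2-s_1\le s_3\,\frac{\log F(s_2)-\log F(s_1)}{\log F(s_3)-\log F(s_2)}\le C\ell^5(\log n)^{-0.9}.$$
In either case $L_r-L_o\le C\ell^6(\log n)^{-0.9}$. Since $Q_k'\le C\sqrt k$ on $[L_o,L_r]$, we get $a_k-Q_k(L_o)\le\delta_k$. ∎

The next proof bounds the mass of a thin set by perturbing the data at a small cost in total variation. This general device is used by Chatterjee (2019). Here the perturbation is a sum of soft-thresholding functions, one for each scale of ranks.

**Lemma 5.** *Under every alternative (2),*
$$\text{(i)}\ \ P\big(\mathcal A(a)\setminus\mathcal A(a+d)\big)\le C\ell^{-1/2},\qquad\text{(ii)}\ \ P\big(\mathcal A(a-2\delta)\setminus\mathcal A(a)\big)\le C(\log n)^{-1/3}.$$

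*Proof.* Conditioning on $M$, we may take the $Z_i\sim N(\mu_i,\sigma^2)$ to be independent. Write the set in question as $\mathcal A(y)\setminus\mathcal A(y^+)$, and let $p>0$ be its probability. By (8) and Lemmas 2 and 4, there are constants $0<\kappa<1<C_1$ with
$$\log\frac nk+0.3+\frac{2\kappa\ell}k\le\frac{y_k}k\le\frac{y_k^+}k\le\log\frac nk+C_1\Big(1+\frac\ell k\Big).\tag{18}$$

*The perturbation.* Let $K$ range over the numbers $n2^{-j}\ge1$, $j\ge0$. Put
$$t_K=\log(n/K)+0.1+\kappa\ell/K,\qquad t^*=\log n+C_1(1+\ell).$$
Take $\eta_K=\min(K^{-1/4}\ell^{-3/4},K^{-1})$ in case (i), and $\eta_K=K^{-1/2}(\log n)^{-5/6}$ in case (ii). In both cases
$$\sum_{K'\ge K}\eta_{K'}\le C\eta_K,\qquad y_k^+-y_k\le C\eta_K(k+\ell)\quad\text{for }K/2<k\le K.\tag{19}$$

For one-sided $p$-values, $X_i=\chi(Z_i)$ with $\chi=-\log\bar\Phi$, which is increasing and convex. Set $z_K=\chi^{-1}(t_K)$ and $z^*=\chi^{-1}(t^*)$, and define
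$$u(z)=C_2\sum_K\eta_K\big(\min(z,z^*)-z_K\big)_+.$$
For two-sided $p$-values, use $\chi=-\log(2\bar\Phi)$ on $[0,\infty)$, extend $u$ as an odd function, and read $\chi(z)$ as $\chi(|z|)$. Let $T$ apply $z\mapsto z+u(z)$ to each coordinate.

*$T$ maps $\mathcal A(y)$ into $\mathcal A(y^+)$.* Since $T$ decreases no $X_i$, it suffices to consider data outside $\mathcal A(y^+)$. Then every $X_i<t^*$. Choose $k$ with $R_k\ge y_k$, and $K$ with $K/2<k\le K$.

By convexity of $\chi$, the map $T$ increases $X_i$ by at least $C_2\eta_K(X_i-t_K)_+$. It therefore increases $R_k$ by at least
$$C_2\eta_K(y_k-kt_K)\ge C_2\eta_K(0.2k+\kappa\ell).$$
By (19), this is at least $y_k^+-y_k$ for a large constant $C_2$. Hence $p$ is at most the total variation distance between the laws of $Z$ and $T(Z)$.

*The cost of $T$.* By a change of variables, the Kullback–Leibler divergence of the law of $Z_i+u(Z_i)$ from that of $Z_i$ is
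$$E\Big[\frac{u(Z_i)(Z_i-\mu_i)}{\sigma^2}+\frac{u(Z_i)^2}{2\sigma^2}-\log(1+u'(Z_i))\Big].$$
Gaussian integration by parts turns the first term into $Eu'(Z_i)$. Since $u'\ge0$, we have $u'-\log(1+u')\le u'^2/2$. Pinsker's inequality then gives
$$p^2\le C\sum_iE\big[u'(Z_i)^2+u(Z_i)^2\big].$$

The consecutive gaps in $z_n<z_{n/2}<\dots<z^*$ are bounded. Indeed, for $K\ge\ell$ the gap above $t_K$ is bounded, and $\chi'\ge c$ there. For $K<\ell$ the gap above $t_K$ is at most $C\ell$, while $\chi'\ge z_K\ge c\sqrt{\log n}$.

With (19), this gives $|u(z)|+u'(z)\le C\sum_K\eta_KI(\chi(z)>t_K)$ almost everywhere. Writing $N_K=\#\{i:X_i>t_K\}$, we obtain
$$p^2\le C\sum_{K\le K'}\eta_K\eta_{K'}EN_K.\tag{20}$$

*Bounding $EN_K$.* Outside $\mathcal A(y^+)$, (18) gives $X_{(j)}\le R_j/j<t_K$ for all $j\ge C_3K$, where $C_3=\max(e^{C_1},C_1/\kappa)$. So $N_K\le C_3K$ there. Since $N_K$ is a sum of independent indicators,
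$$p\le P(N_K\le C_3K)\le e^{C_3K}Ee^{-N_K}\le e^{C_3K-EN_K/2}.$$
Thus $EN_K\le2C_3K+2\log(1/p)$. Substituting in (20) and using (19),
$$p^2\le C\sum_KK\eta_K^2+C\log(1/p)\sum_K\eta_K^2.$$
In case (i), the two sums are $O(\ell^{-1})$ and $O(\ell^{-3/2})$, and we may assume $p\ge1/\ell$. In case (ii), they are $O((\log n)^{-2/3})$ and $O((\log n)^{-5/3})$, and we may assume $p\ge1/\log n$. Both claims follow. ∎

#### Proof of Theorem 3

By (5) and Lemma 4,
$$\{\phi_o=1,\phi_r=0\}\subset\mathcal A(a-2\delta)\setminus\mathcal A(a),\qquad\{\phi_r=1,\phi_o=0\}\subset\mathcal A(a)\setminus\mathcal A(a+d).$$
Apply Lemma 5. ∎

#### Proof of Theorem 4

We increase the signal strength while holding the noise fixed, and show that ARTP starts to reject before oTFisher does.

Put $Z_i(\mu)=\xi_i+\mu B_i$, where the $B_i$ are i.i.d. Bernoulli$(\epsilon)$ and independent of $\xi$. Call $i$ a signal if $B_i=1$. Each $R_k(\mu)$ is continuous and nondecreasing in $\mu$, and $\mu=0$ gives $H_0$.

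Let $\chi=-\log\bar\Phi$, $t_*=\log(n/\ell)$ and $z_*=\chi^{-1}(t_*)\sim\sqrt{2\log n}$. Let $\rho=(1-\alpha)/10$.

**Step 1: the number of large signals.** Let $\Lambda_\mu(t)$ be the expected number of signals with $X_i(\mu)>t$. For fixed $v>0$, define $\mu(v)$ by $\Lambda_{\mu(v)}(t_*)=v\ell$. Since $n\epsilon=n^{1/16}$, we have $z_*-\mu(v)\sim z_*/4$.

With $z=\chi^{-1}(t)$,
$$-(\log\Lambda_\mu)'(t)=\chi'(z-\mu)/\chi'(z).$$
This ratio is nondecreasing in $t$, because $(\log\chi')'(z)=E[\xi_1-z\mid\xi_1>z]$ is decreasing. At $\mu=\mu(v)$ it tends to $1/4$, uniformly for bounded $t-t_*$. Therefore
$$\Lambda_{\mu(v)}(t_*+u)\sim v\ell e^{-u/4},\qquad\Lambda_{\mu(v)}(t_*+u)\le v\ell\max(e^{-u/5},e^{-u/3}).\tag{21}$$
The first relation holds for fixed $u$. The second holds for all real $u$ once $n$ is large.

At $k=\lceil\ell\rceil$, (18) gives $a_k\le k(t_*+C)$. Choose $v_2=2e^{(C+1)/4}$ and $\mu_2=\mu(v_2)$. By (21) and Chebyshev's inequality, at least $k$ signals exceed $t_*+C+1$ with probability tending to one. On that event,
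$$R_{\lceil\ell\rceil}(\mu_2)\ge a_{\lceil\ell\rceil}+1.\tag{22}$$

**Step 2: only ranks of order $\ell$ matter.** Let $S_t^{\rm sig}(\mu)$ be the contribution of the signals to $S_t$. Integrating (21) bounds its mean. Apply Markov's inequality at each integer $u$, sum the error probabilities, and use monotonicity. With probability at least $1-\rho$,
$$S^{\rm sig}_{t_*+u}(\mu(v))\le Cv\ell\max(e^{-u/6},e^{-2u/5})\quad\text{for all }u,$$
where $C$ does not depend on $v$. By (16) with $m=1$, with probability at least $1-\rho$,
$$X_{(k)}(0)\ge\log(n/k)-C\quad\text{for all }k.\tag{23}$$
On these two events, (4) with $t=X_{(k)}(0)$ gives, for all $k$,
$$R_k(\mu(v))\le R_k(0)+C_4v\ell\,\omega(k/\ell),\qquad\omega(x)=\max(x^{1/6},x^{2/5}).\tag{24}$$

Apply Lemma 3 with $L=\sqrt\ell$, and then Lemmas 2 and 4. For some $c_1>0$, with probability tending to one,
$$R_k(0)\le a_k-\delta_k-c_1\ell\big(1+\sqrt{k/\ell}\big)\quad\text{for all }k\le(\log n)^{10}.\tag{25}$$
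By Lemma 5(ii) under $H_0$, with probability at least $1-\alpha-o(1)$,
$$R_k(0)<a_k-2\delta_k\quad\text{for all }k.\tag{26}$$

The ratio $\omega(x)/(1+\sqrt x)$ is bounded and tends to zero at both $0$ and $\infty$. So we can choose $0<x_1<1$ and $x_2>2$ with $C_4v_2\omega(x)<c_1(1+\sqrt x)$ outside $[x_1,x_2]$. We can also choose $v_1\in(0,v_2)$ with $C_4v_1\omega(x)<c_1(1+\sqrt x)$ for all $x$. Set
$$\mu_1=\mu(v_1),\qquad\mathcal I=\{k:x_1\ell\le k\le x_2\ell\},\qquad V(\mu)=\max_{k\in\mathcal I}\{R_k(\mu)-a_k\}.$$

Then (22), (25) and (24) at $v_1$ imply
$$V(\mu_1)<0,\qquad V(\mu_2)\ge1.\tag{27}$$
For $k>(\log n)^{10}$, the last term of (24) at $v_2$ is at most $C\ell\sqrt k/\log n\le\delta_k$. So (24) at $v_2$, together with (25) and (26), implies
$$R_k(\mu)<a_k-\delta_k\le b_k\quad\text{for all }k\notin\mathcal I\text{ and }\mu\le\mu_2.\tag{28}$$

**Step 3: the slope of $V$.** Fix $u>0$ with $e^{-u}+v_2e^{-u/4}<x_1/2$. By (21), Chebyshev's inequality and the Gaussian tail bound, the following all hold with probability tending to one:

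- at $\mu_2$, fewer than $x_1\ell$ of the $X_i$ exceed $t_*+u$;
- at $\mu_1$, at least $c\ell$ signals have $X_i>t_*+u$;
- every $Z_i(\mu_2)$ is at most $3z_*$.

These $c\ell$ signals are then among the $k$ largest observations for every $k\in\mathcal I$ and $\mu\in[\mu_1,\mu_2]$. Each of them has $dX_i/d\mu=\chi'(Z_i)\ge z_*$, while every observation has $dX_i/d\mu\le4z_*$. Hence, for $\mu_1\le\mu\le\mu'\le\mu_2$,
$$c\ell z_*(\mu'-\mu)\le V(\mu')-V(\mu)\le C\ell z_*(\mu'-\mu).\tag{29}$$

**Step 4: concentration of the crossing point.** Let $\hat\mu=\inf\{\mu\ge0:V(\mu)\ge0\}$, and let $\mu_0$ be a median of $\hat\mu$. The event (27) has probability at least $1-2\rho-o(1)>1/2$, so $\mu_0\in[\mu_1,\mu_2]$. By continuity and monotonicity, zero is a median of $V(\mu_0)$.

Work at $\mu=\mu_0$. On (23), for a deterministic $t_1=t_*-C$, we have $R_k=\min_{t\ge t_1}(kt+S_t)$ for all $k\in\mathcal I$. Also $S_t=\int_t^\infty N(s)\,ds$, where $N(s)=\#\{i:X_i>s\}$ is binomial. By (21),
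$$E\sup_{t\ge t_1}|S_t-ES_t|\le\int_{t_1}^\infty\{ne^{-s}+\Lambda_{\mu_2}(s)\}^{1/2}ds\le C\sqrt\ell.$$
By Markov's inequality, this supremum is at most $C\sqrt\ell$ with probability at least $1-\rho$.

On that event and (23), $V(\mu_0)$ lies within $C\sqrt\ell$ of the number
$$\max_{k\in\mathcal I}\Big\{\min_{t\ge t_1}(kt+ES_t)-a_k\Big\}.$$
The intersection of the two events has probability greater than $1/2$, and zero is a median of $V(\mu_0)$. So this number is $O(\sqrt\ell)$, and on the same intersection
$$|V(\mu_0)|\le C\sqrt\ell.\tag{30}$$

**Step 5: averaging over $\mu$.** All the events above hold together with probability at least $1-\alpha-4\rho-o(1)\ge(1-\alpha)/2$. On their intersection $V(\hat\mu)=0$, and (29) and (30) give
$$|\hat\mu-\mu_0|\le C/(z_*\sqrt\ell).$$
For $k\in\mathcal I$, Theorem 1(d) and Lemma 4 give
$$b_k\ge Q_k(L_o)+c_*\ge a_k-\delta_k+c_*\ge a_k+c_*/2.$$

For a small constant $c$, (27) and (29) show that the interval $[\hat\mu,\hat\mu+c/(z_*\ell)]$ lies in $[\mu_1,\mu_2]$, and that $0\le V<c_*/2$ on it. Throughout this interval ARTP rejects. By (28) and the last display, oTFisher does not.

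This random interval is contained in a deterministic interval $\mathcal J\subset[\mu_1,\mu_2]$ of length at most $C/(z_*\sqrt\ell)$. By Fubini's theorem,
$$\int_{\mathcal J}P_\mu(\phi_r=1,\phi_o=0)\,d\mu\ge\frac{1-\alpha}2\cdot\frac c{z_*\ell}.$$
So some $\mu_n\in\mathcal J$ has $P_{\mu_n}(\phi_r=1,\phi_o=0)\ge c/\sqrt\ell$. By Theorem 3, the opposite disagreement has probability $o(\ell^{-1/2})$. Finally, $\mu_1\le\mu_n\le\mu_2$ gives $\mu_n\sim\frac34\sqrt{2\log n}$. ∎

## References

Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* 47, 2140–2171.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

Dudbridge, F. and Koeleman, B. P. C. (2003). Rank truncated product of P-values, with application to genomewide association scans. *Genet. Epidemiol.* 25, 360–366.

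Fang, Y., Chang, C. and Tseng, G. (2022). On p-value combination of independent and frequent signals: asymptotic efficiency and Fisher ensemble. arXiv:2203.11748.

Futschik, A., Taus, T. and Zehetmayer, S. (2017). An omnibus test for the global null hypothesis. arXiv:1709.00960.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1257–1261.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Ogryczak, W. and Tamir, A. (2003). Minimizing the sum of the k largest functions in linear time. *Inform. Process. Lett.* 85, 117–122.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

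Rényi, A. (1953). On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.* 4, 191–231.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk* 2, 21–41.

Stigler, S. M. (1973). The asymptotic distribution of the trimmed mean. *Ann. Statist.* 1, 472–477.

Vsevolozhskaya, O. A., Hu, F. and Zaykin, D. V. (2018). Detecting weak signals by combining small P-values in genetic association studies. arXiv:1802.04321.

Yu, K., Li, Q., Bergen, A. W., et al. (2009). Pathway analysis by adaptive combination of P-values. *Genet. Epidemiol.* 33, 700–709.

Zaykin, D. V., Zhivotovsky, L. A., Westfall, P. H. and Weir, B. S. (2002). Truncated product method for combining P-values. *Genet. Epidemiol.* 22, 170–185.

Zhang, H., Tong, T., Landers, J. and Wu, Z. (2018). TFisher tests: optimal and adaptive thresholding for combining p-values. arXiv:1801.04309. Revised version in *Ann. Appl. Stat.* 14 (2020), 178–201.

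Zhang, S., Chen, H.-S. and Pfeiffer, R. M. (2013). A combined p-value test for multiple hypothesis testing. *J. Statist. Plann. Inference* 143, 764–770.
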